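# Tight Bounds on the Achievable Precision of Heterogeneous Depolarized Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometry-aware quantum federated learning weights each noisy client by an achievable precision modeled through the Bures metric and the mean Uhlmann curvature. These tensors bound the precision, but they do not say how much of it finitely many unequal copies can deliver. We determine this amount up to universal constants for local parameter estimation, with error measured in the Fubini–Study metric. The result covers every pure-state ansatz with nonsingular metric under global depolarizing noise of known, client-dependent rates. The answer is the value $\Lambda_\star$ of a convex program with one variable per client. No joint measurement exceeds $8\Lambda_\star$, and an explicit measurement attains $\Lambda_\star/48$. When the pooled signal is weak and the tangent vectors span at least half of the Hilbert space, $M_k$ copies at rates $p_k$ give a precision of order $[\sum_kM_k(1-p_k)^{4/3}]^{3/2}$, whereas classical communication gives only order $\sum_kM_k^{3/2}(1-p_k)^2$. The largest gain from measuring $K$ depolarized clients jointly is of order $\sqrt K$. The converse rests on a dimension-free inequality for weighted sums of swap operators.

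## I. Introduction

In quantum federated learning a server combines the reports of devices of very different quality, and it must decide how much each report is worth. Emori, Uchihara and Tokunaga [1] answer with the *achievable precision*, the inverse covariance of a report. They bound this covariance by the quantum Cramér–Rao inequality, with a correction from the mean Uhlmann curvature. For global depolarizing noise their precision is linear in the number of shots, and the precisions of the clients add.

We ask how far any measurement and any aggregation rule can go for the same clients. We study the estimation of the ansatz parameters from the noisy states, which is the task that a Cramér–Rao inequality constrains. We do not analyze the gradient-noise model or the training dynamics of Ref. [1].

For asymptotically many copies of a fixed model, incompatibility costs at most a factor of two [2]. Finitely many copies behave differently. Gill and Massar [3] and Zhu and Hayashi [4] bounded the Fisher information of one and two copies. Chen, Li and Liu [5] found a $\sqrt M$ gain from $M$-copy measurements in tomography. The debiased Keyl estimator attains this gain [6]. Its optimality in general was shown for full-rank tomography by Keskin *et al.* [7] and for low-rank tomography by Nayak and Zhou [8]. Aziz *et al.* [9] classified the convergence to the asymptotic limit for fixed compatible models.

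These results concern identical copies, and their converses do not settle the case of even one depolarized client. For example, in the weak-signal regime of Sec. V the bound of Ref. [7, Theorem 8.1] exceeds the true value by a factor of order the Hilbert-space dimension. Unequal noise rates also break the permutation symmetry used in Refs. [5–8]. To our knowledge, no matching bounds were available for a heterogeneous pool.

*Contributions.* In the setting of Assumption 1 below, we prove the following. (i) We determine the optimal precision within universal constants, for every dimension, ansatz and noise profile (Theorem 1). (ii) We give aggregation weights that are optimal within constants for a classical server, and we show that a quantum server gains at most order $\sqrt K$ (Proposition 1). This order is attained. (iii) We show that the Bures metric and the Uhlmann curvature do not determine the precision within any constant factor. (iv) We exhibit heterogeneous pools on which every measurement chosen independently of the working point loses an unbounded factor (Proposition 2).

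The converse combines a Cauchy–Schwarz step with an operator majorant that is independent of the outcome, as Nayak and Zhou do for identical copies [8]. Its new ingredient is a majorant for unequal weights (Lemma 1), proved with a barrier potential in the spirit of Ref. [10]. The measurement uses bosonic ancillas, an idea developed for asymptotically many identical copies in Refs. [11, 12]. Our interaction can be analyzed exactly at finite size.

## II. Preliminaries

### A. Clients and their geometry

Let $|\psi(\theta)\rangle\in\mathbb C^N$ be a smooth ansatz with $\theta\in\mathbb R^d$. Client $k\in\{1,\dots,K\}$ holds $M_k$ copies of

$$\rho_k(\theta)=\lambda_k|\psi(\theta)\rangle\langle\psi(\theta)|+b_k\mathbb 1,\qquad \lambda_k=1-p_k,\quad b_k=p_k/N. \tag{1}$$

Fix a working point $\theta_0$, and write $|0\rangle=|\psi(\theta_0)\rangle$ and $|t_i\rangle=(\mathbb 1-|0\rangle\langle0|)|\partial_i\psi\rangle$. Then

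$$\partial_i\rho_k=\lambda_k\big(|t_i\rangle\langle0|+|0\rangle\langle t_i|\big). \tag{2}$$

The Fubini–Study metric is $G_{ij}=\operatorname{Re}\langle t_i|t_j\rangle$, which we take to be nonsingular. The pure-state quantum Fisher matrix is $F=4G$. Let $\mathcal T$ be the complex span of the $|t_i\rangle$, with orthonormal basis $|1\rangle,\dots,|D\rangle$, so that $d/2\le D\le d$. The weights of $\rho_k$ on $|0\rangle$ and on $\mathcal T$ are

$$a_k=\lambda_k+b_k,\qquad q_k=Db_k .$$

### B. Achievable precision

A measurement $\mathsf E=\{E_x\}$ on $\rho=\bigotimes_k\rho_k^{\otimes M_k}$ has probabilities $P(x)=\operatorname{Tr}E_x\rho$ and Fisher matrix $J_{ij}=\sum_x\partial_iP\,\partial_jP/P$ at $\theta_0$. Such sums run over $P(x)>0$, and they are integrals for continuous outcomes. We define the precision of $\mathsf E$ as

$$\Lambda(\mathsf E)=\frac1d\operatorname{Tr}(F^{-1}J). \tag{3}$$

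It is reparametrization invariant, so in the appendices we take $G=\mathbb 1$.

The covariance $V$ of a locally unbiased estimator satisfies $V\ge J^{-1}$, and equality is attainable. Hence $\operatorname{Tr}(GV)$, the infidelity to leading order, is at least $d/(4\Lambda)$. The Bures metric gives the upper bound [1, 13]

$$\Lambda(\mathsf E)\le\sum_kM_k\kappa(p_k),\qquad \kappa(p_k)=\frac{\lambda_k^2}{a_k+b_k}. \tag{4}$$

A *quantum server* may apply any measurement, and we write $\Lambda_{\rm Q}$ for the supremum of (3). For a *classical server* each $E_x$ must be a tensor product over the clients, and we write $\Lambda_{\rm C}$ for the supremum. This class includes collective measurements within each client, combined with interactive classical communication. The symbol $\asymp$ denotes equality up to universal constant factors.

## III. Proposed measurement

### A. Coupling strengths

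We give each copy of client $k$ a coupling $c_k$ at the cost

$$\phi_k(c)=a_kc^2+q_k\chi(c),\qquad \chi(c)=\frac{c^4}{1+c^2}.$$

This cost is convex, since $\chi''=2-(2-6c^2)/(1+c^2)^3\ge0$. Define

$$\Lambda_\star^{1/2}=\max\Big\{\sum_kM_k\lambda_kc_k\ :\ \sum_kM_k\phi_k(c_k)\le1\Big\}. \tag{5}$$

When all $\lambda_k>0$, the maximizer saturates the constraint, has $c_k>0$, and satisfies the Lagrange condition

$$\lambda_k=\nu\big[a_kc_k+\tfrac12q_k\chi'(c_k)\big]\quad\text{for some }\nu>0. \tag{6}$$

Without the terms $q_k\chi$, Eq. (5) would give $\sum_kM_k\lambda_k^2/a_k$, which is the Bures value (4) within a factor of two. These terms are the cost of the noise that falls inside the tangent space.

### B. Exactly solvable case of one client

Let $\Lambda_k$ be the value of $\Lambda_\star$ for client $k$ alone, and drop the index from the other symbols. Setting $y=1/(Mc^2)$ gives

$$\Lambda_k=\frac{M\lambda^2}{y},\qquad (y-a)(1+My)=q,\quad y\ge a. \tag{7}$$

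Put $r=\sqrt{1+Mq}$ and $y_0=q/r$. Since $r\le1+My_0\le2r$, the root satisfies $\max\{a,y_0/2\}\le y\le a+y_0$. Within a factor of three, therefore,

$$\Lambda_k\asymp\frac{M\lambda^2}{a+q/\sqrt{1+Mq}}. \tag{8}$$

### C. Protocol

The measurement uses a memory of $D$ bosonic modes $\hat a_1,\dots,\hat a_D$ with total number operator $\hat n$. For a positive integer $L$, a copy interacts with the memory through the unitary

$$U_L=(\sqrt L+B^\dagger-B)(\sqrt L-B^\dagger+B)^{-1},\qquad B=\sum_{j=1}^D|j\rangle\langle0|\otimes\hat a_j . \tag{9}$$

This is the Cayley transform of a multimode Jaynes–Cummings coupling.

> **Algorithm**
> 1. Solve Eq. (5), and give each copy the coupling $c$ of its client.
> 2. Measure each copy with $c>1$ separately. Use the rank-one elements given by the vectors $(|0\rangle+\mathrm i^r\sqrt D\,|j\rangle)/\sqrt{4D}$, with $1\le j\le D$ and $0\le r\le3$, and the projector onto the remaining space.
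> 3. Prepare the memory in the vacuum. Take the other copies in order of decreasing $c$. For each, apply $U_L$ with $L=\lceil32/c^2\rceil$ and discard the copy.
> 4. Measure the memory by heterodyne detection.

## IV. Optimality analysis

**Assumption 1.** *(A1) The copies are independent and have the form (1), with known rates $p_k\in[0,1)$. (A2) The ansatz is smooth and $G$ is nonsingular at $\theta_0$. (A3) The measurement may depend on $\theta_0$.*

Condition (A1) is the solvable noise model of Ref. [1], and (A2) excludes redundant parameters. Condition (A3) is the usual local setting of Cramér–Rao theory. Nothing is assumed about the curvature.

**Theorem 1 (Optimal precision).** *Let Assumption 1 hold.*

*(a) Every measurement satisfies $\Lambda(\mathsf E)\le8\Lambda_\star$.*

*(b) The measurement of Sec. III C satisfies $J\ge(\Lambda_\star/48)F$.*

*Hence $\Lambda_\star/48\le\Lambda_{\rm Q}\le8\Lambda_\star$, and the infimum of $\operatorname{Tr}(GV)$ over locally unbiased strategies lies between $d/(32\Lambda_\star)$ and $12d/\Lambda_\star$.*

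The two parts are proved in Appendices B and C. Part (a) rests on the following inequality, proved in Appendix A. Here $\tau$ is the normalized trace, and a subscript on an operator names the tensor factor on which it acts.

**Lemma 1 (Weighted majorant).** *For every $D\ge1$ and $h\in\mathbb R^m$ there is a Hermitian operator $Y$ on $(\mathbb C^D)^{\otimes m}$ such that*

$$Y\ge\sum_{k=1}^mh_k|e\rangle\langle e|_k\ \text{ for all unit }e\in\mathbb C^D,\qquad \tau(Y)\le\frac1D\sum_kh_k+\frac52\|h\|_2 .$$

For $h_k=1$ one can take $Y$ to be the length of the first row of the Young diagram. Its mean is at most $m/D+2\sqrt m$ by the Vershik–Kerov argument [14, 15]. Applying that bound to groups of comparable weights gives a sum of Euclidean norms, which can exceed $\|h\|_2$ by an unbounded factor. Lemma 1 removes this loss.

**Proposition 1 (Classical aggregation).** *Under Assumption 1,*

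$$\frac1{48}\sum_k\Lambda_k\le\Lambda_{\rm C}\le8\sum_k\Lambda_k,\qquad \Lambda_\star\le\Big(\sum_k\Lambda_k^{2/3}\Big)^{3/2}\le\sqrt K\sum_k\Lambda_k. \tag{10}$$

*The lower bound is achieved by averaging independent local estimates with the weights $w_k=\Lambda_k/\sum_j\Lambda_j$.*

*Proof.* By Theorem 1(b), client $k$ has a locally unbiased estimate with covariance at most $48F^{-1}/\Lambda_k$. The weighted average has covariance at most $48F^{-1}/\sum_k\Lambda_k$.

For the upper bound we use the additivity argument of Ref. [3]. If $E_x=\bigotimes_kE_{x,k}$, then $P(x)=\prod_kP_k(x)$ with $P_k(x)=\operatorname{Tr}E_{x,k}\rho_k^{\otimes M_k}$. For $k\ne l$, the cross term $\sum_x\partial_iP_k\,\partial_jP_l\prod_{r\ne k,l}P_r$ of $J$ vanishes, because $\sum_xE_x=\mathbb 1$ and derivatives of states are traceless. The $k$th diagonal term is the Fisher matrix of the measurement $\{E_{x,k}\prod_{l\ne k}P_l(x)\}$ on client $k$, with the $P_l$ frozen at $\theta_0$. Theorem 1(a) bounds its precision by $8\Lambda_k$.

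Finally, let $c$ maximize (5) and put $x_k=M_k\phi_k(c_k)$, so that $\sum_kx_k=1$. Since $\phi_k(sc)\le s^4\phi_k(c)$ for $s\ge1$, the coupling $x_k^{-1/4}c_k$ is feasible for client $k$ alone. Thus $M_k\lambda_kc_k\le x_k^{1/4}\Lambda_k^{1/2}$, and two applications of Hölder's inequality complete (10). ∎

The converse also constrains biased estimators. Take the family of all pure states, with $d=2(N-1)$, and allow $T$ rounds on fresh pools with only classical memory between rounds. Then every pure-state estimate has worst-case mean infidelity at least

$$\frac{d}{16\,(32T\Lambda_\star+\pi^2d)}. \tag{11}$$

To see this, identify $\theta\in\mathbb R^d$ with a vector orthogonal to $|0\rangle$, and set $|\psi\rangle\propto|0\rangle+|\theta\rangle$ with $|\theta_i|\le d^{-1/2}$. Here $G\le\mathbb 1$, so Theorem 1(a) and the additivity above give $\operatorname{Tr}J\le32dT\Lambda_\star$ everywhere. The product cosine-squared prior has total Fisher information $\pi^2d^2$. The van Trees inequality [16] then states $\mathbb E\|\hat\theta-\theta\|^2\ge d^2/(\mathbb E\operatorname{Tr}J+\pi^2d^2)$. Two members of the family have infidelity at least $\|\theta-\theta'\|^2/4$. Rounding an estimate to the nearest member multiplies its infidelity by at most four, which gives (11).

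## V. Examples

### A. The geometric tensor does not determine the precision

By Theorem 1 and Eq. (8), one client attains a constant fraction of the Bures value exactly when $q/\sqrt{1+Mq}=O(a)$. This holds at the settings of Ref. [1], where $p\le0.6$ and $M\ge100$. It can fail for noisier clients. For $D\ge N/2$, treating $p\le1/2$ and $p>1/2$ separately in (8) gives

$$\Lambda_k\asymp\frac{M(1-p)^2}{1-p+N^{-1}+M^{-1/2}}. \tag{12}$$

Compared with $M\kappa(p)$, the dimension $N$ is replaced by $\min\{N,\sqrt M\}$.

Now let the ansatz be the real unit sphere, so that $d=D=N-1$ and the Uhlmann curvature vanishes. For $M=1$ and $p=N/(N+1)$ we have $\kappa=1/[3(N+1)]$, while $\Lambda_{\rm Q}\asymp N^{-2}$.

Compare a client that holds $|\psi\rangle$ with probability $\kappa$ and an orthogonal erasure flag otherwise. It has the same Bures metric and the same zero curvature. In coordinates with $G=\mathbb 1$, the measurement vectors $(|0\rangle\pm\sqrt d\,|t_i\rangle)/\sqrt{2d}$ give it precision $\kappa$. The two clients have equal tensors and equal copy numbers, and their precisions differ by a factor of order $N$.

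### B. A four-thirds law for weak signals

Suppose that

$$D\ge N/2,\qquad \sum_kM_ka_k^2\le\tfrac14 . \tag{13}$$

Then $\frac14\le q_k\le1$. Write $\|c\|_4^4=\sum_kM_kc_k^4$. By Cauchy–Schwarz, the cost in (5) is at most $\frac12\|c\|_4^2+\|c\|_4^4$, so every $c$ with $\|c\|_4^2\le\frac34$ is feasible. Conversely, feasibility gives $\sum_kM_k\chi(c_k)\le4$, hence $c_k^2\le5$ and $\|c\|_4^4\le24$. Duality of $\ell_4$ and $\ell_{4/3}$ yields

$$\frac34\Big[\sum_kM_k\lambda_k^{4/3}\Big]^{3/2}\le\Lambda_\star\le5\Big[\sum_kM_k\lambda_k^{4/3}\Big]^{3/2}. \tag{14}$$

The same bounds apply to each client alone. Under (13) we therefore obtain

$$\Lambda_{\rm Q}\asymp\Big[\sum_kM_k(1-p_k)^{4/3}\Big]^{3/2},\qquad \Lambda_{\rm C}\asymp\sum_kM_k^{3/2}(1-p_k)^2. \tag{15}$$

In this regime a classical server adds the precisions, while a quantum server adds their two-thirds powers. For $K$ identical clients the ratio is of order $\sqrt K$, which matches (10). An instance is the family of all pure states with $M_k=1$, $N\ge4\sqrt K$ and $\lambda_k=1/(4\sqrt K)$.

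### C. The working point is needed

For identical copies and the family of all pure states, the rate (12) is also attained by the unitarily covariant estimator of Ref. [6], as its second-moment formula shows. Covariant measurements do not suffice for a heterogeneous pool.

**Proposition 2 (Fixed measurements).** *Take the family of all pure states with $N>2\sqrt K$, $M_k=1$ and $\lambda_k=\varepsilon k^{-3/4}$. Let $H_K=\sum_{k\le K}1/k$. If $\varepsilon>0$ is sufficiently small, depending on $K$ and $N$, then $\Lambda_{\rm Q}\ge\varepsilon^2H_K^{3/2}/64$ at every working point. The precision of any fixed joint measurement, averaged over a Haar-random working point, is at most $6\varepsilon^2H_K$.*

The ratio of the two bounds grows as $\sqrt{\log K}$. The proof is given in Appendix D.

## VI. Conclusion and outlook

For globally depolarized clients, the convex program (5) gives the local precision within universal constants, whatever the curvature. It identifies when the Bures value is attainable up to a constant, and it supplies aggregation weights when it is not.

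The constants in Theorem 1 differ by a factor of $384$ and have not been optimized. Attainability is local, and we make no claim about gate complexity. Per-qubit noise, unknown noise rates, and losses other than the Fubini–Study error are not covered here.

## Appendix A: Proof of Lemma 1

Assume $h\ne0$. Add a tensor factor $*$, let $X_k$ swap the factors $k$ and $*$, and put $Q_k=\sum_{l\le k}h_lX_l$. We construct $Y$ with $Y\otimes\mathbb 1_*\ge Q_m$. Taking the expectation in $|e\rangle_*$ then gives the required operator inequality.

*Step 1 (the potential).* Fix $s>0$ and let $f(r)=r-1-\log r$. For Hermitian $Y$ on the first $k$ factors with $A=Y-Q_k>0$, consider

$$s\,\tau f(A/s)=\tau(A)-s\,\tau\log(A/s)-s.$$

The function $f$ is nonnegative and diverges at $0$ and $\infty$, so this quantity attains a minimum $\Psi_k$, with $\Psi_0=0$. At a minimizer, $\tau(\Delta)=s\,\tau(\Delta A^{-1})$ for every Hermitian $\Delta$ on the first $k$ factors. With $\tau_*$ the normalized partial trace over $*$, this says

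$$\tau_*(A^{-1})=\mathbb 1/s. \tag{A1}$$

*Step 2 (adding one factor).* Let $Y$ and $A$ be optimal at stage $k-1$, extended by the identity on factor $k$, and write $X=X_k$. The operator $XA^{-1}X$ acts trivially on $*$. We may therefore take $Y'=Y+\frac12h_k^2XA^{-1}X$ at stage $k$. With $Z=h_kA^{-1/2}XA^{-1/2}$,

$$A'=Y'-Q_k=A^{1/2}\big(\mathbb 1-Z+\tfrac12Z^2\big)A^{1/2}>0 .$$

The normalized partial trace of $X$ over factor $k$ is $\mathbb 1/D$. Together with (A1), this gives

$$\tau(A')=\tau(A)-\frac{h_k}D+\frac{h_k^2}{2s},\qquad \tau(Z)=\frac{h_k}{sD},\qquad \tau(Z^2)=h_k^2\,\tau\big(\tau_*(A^{-1})XA^{-1}X\big)=\frac{h_k^2}{s^2}.$$

For real $z$ we have $\log(1-z+z^2/2)\ge-z-z^2/8$. Indeed, the difference vanishes at $0$, and its derivative $z(1+z+z^2/2)/[4(1-z+z^2/2)]$ has the sign of $z$. Multiplicativity of the determinant now gives

$$\tau\log A'\ge\tau\log A-\frac{h_k}{sD}-\frac{h_k^2}{8s^2}.$$

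The terms linear in $h_k$ cancel in the potential, and $\Psi_k\le\Psi_{k-1}+5h_k^2/(8s)$.

*Step 3 (the trace).* Choose $s=\frac57\|h\|_2$. For the minimizer at stage $m$, Jensen's inequality gives

$$f\big(\tau(A)/s\big)\le\Psi_m/s\le\tfrac{49}{40}<f(\tfrac72)=1.247\ldots$$

Since $f$ increases on $[1,\infty)$, we get $\tau(A)\le\frac72s=\frac52\|h\|_2$. Finally, $\tau(Y)=\tau(A)+\sum_kh_k/D$. ∎

## Appendix B: Proof of Theorem 1(a)

Here and in Appendix C each copy is treated as a client with $M_k=1$. By convexity of $\phi_k$ this does not change $\Lambda_\star$. Let $c$ be the maximizer, so that $\sum_k\phi_k(c_k)=1$.

*Step 1 (a seminorm).* For a real vector $\beta$, define $s_x(\beta)\in\mathcal T$ by

$$\langle s_x(\beta)|t\rangle=\sum_k\beta_k\operatorname{Tr}\Big[E_x\Big(|t\rangle\langle0|_k\otimes\bigotimes_{l\ne k}\rho_l\Big)\Big],\qquad t\in\mathcal T,$$

and define the seminorm $\mathcal N$ by $\mathcal N(\beta)^2=D^{-1}\sum_x\|s_x(\beta)\|^2/P(x)$. By (2), $\partial_iP(x)=2\operatorname{Re}\langle s_x(\lambda)|t_i\rangle$. The $t_i$ are orthonormal for the real inner product and $D\le d$, so Bessel's inequality gives $\Lambda(\mathsf E)\le\mathcal N(\lambda)^2$.

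Following (6), split $\lambda=\alpha+\beta$ with

$$\alpha_k=\nu a_kc_k,\qquad \beta_k=\nu q_k\frac{c_k^3(2+c_k^2)}{(1+c_k^2)^2}.$$

*Step 2 (the quadratic part).* Let $O_j=\sum_k(\alpha_k/a_k)|j\rangle\langle0|_k$. Then $\langle s_x(\alpha)|j\rangle=\operatorname{Tr}(E_xO_j\rho)$. By Cauchy–Schwarz, its squared modulus is at most $P(x)\operatorname{Tr}(E_xO_j\rho O_j^\dagger)$. Cross terms between different copies vanish in $\operatorname{Tr}(\rho O_j^\dagger O_j)$, so summing over $x$ and $j$ gives

$$\mathcal N(\alpha)^2\le\sum_k\alpha_k^2/a_k=\nu\sum_k\alpha_kc_k. \tag{B1}$$

*Step 3 (the majorant).* For each $k$ we construct a Hermitian operator $Y^{(k)}$ on the copies other than $k$ such that

$$Y^{(k)}\ge\sum_{l\ne k}c_l^2|e\rangle\langle e|_l\ \text{ for all unit }e\in\mathcal T,\qquad \operatorname{Tr}\rho Y^{(k)}\le\tfrac72. \tag{B2}$$

Write $c_l^2=h_l+\chi(c_l)$ with $h_l=c_l^2/(1+c_l^2)$. Decompose the space into blocks according to the set $S$ of copies that lie in $\mathcal T$ rather than $\mathcal T^\perp$. On block $S$, define $Y^{(k)}$ as the operator of Lemma 1 for $(h_l)_{l\in S}$, plus the scalar $\sum_{l\in S}\chi(c_l)$. The operator inequality then holds block by block.

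Under $\rho$, each $l$ belongs to $S$ independently with probability $q_l$, and the state of the copies in $S$ is maximally mixed on $\mathcal T^{\otimes S}$. Jensen's inequality gives

$$\operatorname{Tr}\rho Y^{(k)}\le\sum_l\big[b_lh_l+q_l\chi(c_l)\big]+\frac52\Big(\sum_lq_lh_l^2\Big)^{1/2}\le1+\frac52,$$

because $b_lh_l\le a_lc_l^2$ and $h_l^2\le\chi(c_l)$.

*Step 4 (the quartic part).* As in Refs. [4, 7], put $\omega_x=\rho^{1/2}E_x\rho^{1/2}$, so that $\operatorname{Tr}\omega_x=P(x)$ and $\sum_x\omega_x=\rho$. Let $\gamma_k=\beta_k/\sqrt{a_kb_k}$. If $b_k=0$, then $\beta_k=0$ and we set $\gamma_k=0$. For a fixed $x$, choose a unit $e\in\mathcal T$ with $s_x(\beta)=\|s_x(\beta)\|e$. Define

$$W_k=c_k^2+\sum_{l\ne k}c_l^2|e\rangle\langle e|_l,\qquad \mathsf A_k=c_kW_k^{-1/2}|e\rangle\langle e|_k,\qquad \mathsf B_k=\frac{\gamma_k}{c_k}W_k^{1/2}|e\rangle\langle0|_k .$$

Since $W_k$ acts trivially on copy $k$,

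$$\|s_x(\beta)\|=\sum_k\gamma_k\operatorname{Tr}\big(\omega_x|e\rangle\langle0|_k\big)=\sum_k\operatorname{Tr}\big(\omega_x\mathsf A_k^\dagger\mathsf B_k\big).$$

The projectors $|e\rangle\langle e|_l$ commute. On the joint eigenspace where exactly the copies in a set $I$ are in the state $e$, we have $W_k=\sum_{l\in I}c_l^2$ for every $k\in I$. Hence $\sum_k\mathsf A_k^\dagger\mathsf A_k\le\mathbb 1$. Cauchy–Schwarz and (B2) give

$$\frac{\|s_x(\beta)\|^2}{P(x)}\le\sum_k\operatorname{Tr}\big(\omega_x\mathsf B_k^\dagger\mathsf B_k\big)\le\sum_k\frac{\gamma_k^2}{c_k^2}\operatorname{Tr}\big[\omega_x\,|0\rangle\langle0|_k\otimes(c_k^2+Y^{(k)})\big].$$

The last operator does not depend on $e$, so we may sum over $x$. This yields

$$\mathcal N(\beta)^2\le\sum_{k:\,q_k>0}\frac{\beta_k^2(c_k^2+\frac72)}{q_kc_k^2}=\nu\sum_k\beta_kc_k\frac{(2+c_k^2)(\frac72+c_k^2)}{(1+c_k^2)^2}\le7\nu\sum_k\beta_kc_k. \tag{B3}$$

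*Step 5 (conclusion).* The triangle inequality and Cauchy–Schwarz, applied to (B1) and (B3), give

$$\mathcal N(\lambda)^2\le8\nu\sum_k\lambda_kc_k=8\nu\Lambda_\star^{1/2}.$$

Since $\beta_kc_k\ge\nu q_k\chi(c_k)$, we also have $\Lambda_\star^{1/2}\ge\nu\sum_k\phi_k(c_k)=\nu$. Therefore $\Lambda(\mathsf E)\le8\Lambda_\star$. ∎

## Appendix C: Proof of Theorem 1(b)

Let $\Sigma_>$ and $\Sigma_\le$ be the sums of $\lambda_kc_k$ over the copies with $c_k>1$ and $c_k\le1$, respectively. The two parts of the measurement are independent, so their Fisher matrices $J_>$ and $J_\le$ add. An empty part is omitted.

*Step 1 (separately measured copies).* The outcome $(j,r)$ has probability $(a_k+q_k)/(4D)$ and derivative $2\lambda_k\sqrt D\operatorname{Re}(\mathrm i^{-r}\langle j|t_i\rangle)/(4D)$. The copy thus contributes $\lambda_k^2F/[2(a_k+q_k)]$. For $c_k>1$ we have $(a_k+q_k)c_k^2\le2\phi_k(c_k)$, and Cauchy–Schwarz gives

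$$J_>\ge\tfrac14\Sigma_>^2F. \tag{C1}$$

*Step 2 (the interaction).* Label the remaining copies $1,\dots,m$ in the order used, so that $L_1\le\dots\le L_m$ and $c_k^2/33\le1/L_k\le c_k^2/32$. Set

$$\delta_k=\frac{2a_k}{L_k}+\frac{2q_k}{L_k^2}\le\frac{\phi_k(c_k)}{16},\qquad \delta=\sum_{k\le m}\delta_k\le\frac1{16}.$$

For one copy we drop the index $k$ and write

$$C_n=\frac{L-n}{L+n},\quad S_n=\frac{2\sqrt L}{L+n},\quad R_n=\frac2{L+n},\quad \Delta_n=(L+n)(L+n+1).$$

Since $B^2=0$, Eq. (9) equals $-\mathbb 1+2\sqrt L(\sqrt L+B^\dagger-B)(L+B^\dagger B+BB^\dagger)^{-1}$, where $B^\dagger B=|0\rangle\langle0|\otimes\hat n$. For $t\in\mathcal T$ let $\hat a(t)=\sum_j\langle t|j\rangle\hat a_j$. For a memory vector $\varphi$ with $n$ quanta we obtain

$$\begin{aligned}U|0\rangle\varphi&=C_n|0\rangle\varphi-S_n\sum_j|j\rangle\hat a_j\varphi,\\ U|t\rangle\varphi&=|t\rangle\varphi+S_{n+1}|0\rangle\hat a^\dagger(t)\varphi-R_{n+1}\sum_j|j\rangle\hat a_j\hat a^\dagger(t)\varphi.\end{aligned} \tag{C2}$$

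On the rest of the copy's space $U$ is the identity.

Let $\sigma_k$ be the memory state after $k$ copies at $\theta_0$, and let $\bar n_k$ be its mean number. It contains at most $k$ quanta. The inputs and $B$ are invariant under the unitary group of $\mathcal T$, acting jointly on copy and memory. Hence $\sigma_k$ is a mixture of maximally mixed states of fixed number.

By (C2), the number rises from $n$ to $n+1$ with probability $b(n+D)S_{n+1}^2$, and falls to $n-1$ with probability $anS_n^2$. Since $b\le a$, its mean increases by at most $4q/L$. The ordering of the $L_k$ then gives

$$\frac{\bar n_{k-1}}{L_k}+\frac{\bar n_{k-1}}D\le2\delta,\qquad \frac{\bar n_m}D\le2\delta. \tag{C3}$$

*Step 3 (survival of the stored signal).* Fix $e\in\mathcal T$. Using (C2) and $\sum_j\hat a_j\hat a_j^\dagger=\hat n+D$, one interaction at $\theta_0$ maps $g(\hat n)\hat a(e)$ to $(\mathsf Tg)(\hat n)\hat a(e)$ in the Heisenberg picture, where

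$$\begin{aligned}(\mathsf Tg)(n)={}&a\big[C_nC_{n+1}g(n)+nS_nS_{n+1}g(n-1)\big]\\&+b\big[\xi_ng(n)+(n+1+D)S_{n+1}S_{n+2}g(n+1)\big]+(1-a-q)g(n),\end{aligned}$$

$$\begin{aligned}\xi_n&=D-(n+D)R_{n+1}-(n+1+D)R_{n+2}+(n+1)(n+1+D)R_{n+1}R_{n+2}\\&=C_{n+1}C_{n+2}+(D-1)\Big(1-\frac{4L+2}{\Delta_{n+1}}\Big).\end{aligned}$$

All coefficients of $\mathsf T$ are nonnegative. Indeed, $C_nC_{n+1}\ge0$ because $L$ is an integer, and $\Delta_{n+1}\ge(L+1)(L+2)\ge4L+2$. The sum of the coefficients is

$$(\mathsf T1)(n)=1-\frac{2aL}{\Delta_n}+\frac{2b(L-D+1)}{\Delta_{n+1}},$$

which lies in $[1-\delta_k,1]$ for copy $k$. Consequently the functions $g_m=1$ and $g_{k-1}=\mathsf T_kg_k$ all take values in $[1-\delta,1]$.

*Step 4 (the injected signal).* By the product rule, the derivative of the final mean of $\hat a(e)$ is

$$\sum_k\operatorname{Tr}\big[(\partial_i\rho_k\otimes\sigma_{k-1})\,U_{L_k}^\dagger g_k(\hat n)\hat a(e)U_{L_k}\big].$$

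The term $|0\rangle\langle t_i|$ of (2) produces a memory operator that lowers the number by two, so it contributes nothing. For the term $|t_i\rangle\langle0|$ we use (C2), and the fact that $\hat a^\dagger(t_i)\hat a(e)$ has normalized trace $\langle e|t_i\rangle n/D$ at number $n$. The derivative is then $\mu\langle e|t_i\rangle$, with

$$\mu=\sum_k\lambda_k\,\mathbb E_{n\sim\sigma_{k-1}}\big[u_ng_k(n)+v_ng_k(n-1)\big],$$

$$u_n=\Big(1+\frac nD\Big)C_nS_{n+1},\qquad v_n=nS_n\Big[\Big(1+\frac nD\Big)R_{n+1}-\frac1D\Big].$$

The coefficients are evaluated at $L=L_k$, and $v_0=0$. Substitution gives

$$u_n+v_n=S_{n+1}\Big(1-\frac n{D(L+n)}\Big)\ge\frac{S_0L^2}{\Delta_n}\ge S_0\Big(1-\frac{2n+1}L\Big).$$

Since $|nR_{n+1}-1|\le1$, we also have $|v_n|\le S_0(2n/L+n/D)$. Step 3 now implies

$$u_ng_k(n)+v_ng_k(n-1)\ge(1-\delta)(u_n+v_n)-\delta|v_n|\ge S_0\Big(1-\delta-\frac{2n+1}L-\frac{\delta n}D\Big).$$

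By (C3), the mean of the last bracket is at least $1-5\delta-1/L\ge21/32$. As $S_0\ge2c_k/\sqrt{33}$, we conclude that $\mu\ge21\,\Sigma_\le/(16\sqrt{33})$.

*Step 5 (readout).* Heterodyne detection returns $z\in\mathcal T$, and the mean of $\langle e|z\rangle$ equals that of $\hat a(e)$. At $\theta_0$ the law of $z$ is unitarily invariant, with $\mathbb E|\langle e|z\rangle|^2=1+\bar n_m/D\le9/8$ for unit $e$. Hence $\hat\theta_i=\theta_{0,i}+\operatorname{Re}\langle t_i|z\rangle/\mu$ is locally unbiased, with covariance at most $9/(16\mu^2)$ times the identity. The classical Cramér–Rao inequality gives

$$J_\le\ge\tfrac49\mu^2F\ge\tfrac1{44}\Sigma_\le^2F.$$

Adding (C1) and using $\Sigma_\le^2/44+\Sigma_>^2/4\ge(\Sigma_\le+\Sigma_>)^2/48=\Lambda_\star/48$ completes the proof. ∎

## Appendix D: Proof of Proposition 2

For small $\varepsilon$, condition (13) holds. Equation (14) and Theorem 1(b) then give the bound on $\Lambda_{\rm Q}$.

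Now fix a measurement. Put $h_k=k^{-3/4}$, $w_x=\tau(E_x)$ and $\sigma_x=E_x/\operatorname{Tr}E_x$. Let $\sigma_x^{(l)}$ be the marginal of $\sigma_x$ on copy $l$, and define the traceless matrices

$$Z_{x,k}=\sum_{l\ge k}h_l\big(\sigma_x^{(l)}-\mathbb 1/N\big).$$

Expanding $\rho$ about the maximally mixed state gives

$$P(x)=w_x[1+O(\varepsilon)],\qquad \partial_iP(x)=w_x\big[2\varepsilon N\operatorname{Re}\langle\psi|Z_{x,1}|t_i\rangle+O(\varepsilon^2)\big],$$

with constants depending only on $K$ and $N$. The sum $\sum_i(\operatorname{Re}\langle\psi|Z|t_i\rangle)^2$ is the variance of $Z$ in $\psi$. For traceless $Z$ its Haar mean is $\operatorname{Tr}Z^2/(N+1)$. Therefore

$$\mathbb E_\psi\Lambda(\mathsf E)=\frac{\varepsilon^2N^2}{2(N^2-1)}\sum_xw_x\operatorname{Tr}Z_{x,1}^2+O(\varepsilon^3).$$

Let $\zeta_{x,k}$ be the largest eigenvalue of $Z_{x,k}$. Telescoping gives

$$\operatorname{Tr}Z_{x,1}^2\le2\sum_k\operatorname{Tr}\big[(Z_{x,k}-Z_{x,k+1})Z_{x,k}\big]\le2\sum_kh_k\zeta_{x,k}.$$

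Apply Lemma 1 in dimension $N$ to $(h_l)_{l\ge k}$. Then $\zeta_{x,k}\le\operatorname{Tr}\sigma_xY-\sum_{l\ge k}h_l/N$. Since $\sum_xw_x\sigma_x$ is maximally mixed,

$$\sum_xw_x\zeta_{x,k}\le\frac52\Big(\sum_{l\ge k}l^{-3/2}\Big)^{1/2}\le\frac{5\sqrt3}2k^{-1/4}.$$

Using $N^2/[2(N^2-1)]\le2/3$, we obtain $\mathbb E_\psi\Lambda(\mathsf E)\le(10/\sqrt3)\,\varepsilon^2H_K+O(\varepsilon^3)$. For small $\varepsilon$ this is at most $6\varepsilon^2H_K$, uniformly over all measurements. ∎

## References

[1] H. Emori, M. Uchihara, and Y. Tokunaga, Quantum federated learning based on Bures–Uhlmann geometry for heterogeneous noisy clients, arXiv:2608.28379.

[2] A. Carollo, B. Spagnolo, A. A. Dubkov, and D. Valenti, J. Stat. Mech. (2019) 094010; M. Tsang, F. Albarelli, and A. Datta, Phys. Rev. X **10**, 031023 (2020).

[3] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[4] H. Zhu and M. Hayashi, Phys. Rev. Lett. **120**, 030404 (2018).

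[5] S. Chen, J. Li, and A. Liu, An optimal tradeoff between entanglement and copy complexity for state tomography, arXiv:2402.16353.

[6] A. Pelecanos, J. Spilecki, and J. Wright, The debiased Keyl's algorithm, arXiv:2510.07788.

[7] U. Keskin, J. Luo, M. Majid, and M. Radzihovsky, Tight lower bounds for state tomography with limited entanglement, arXiv:2609.05718.

[8] A. Nayak and X. Zhou, Optimal low-rank quantum state tomography with bounded-sample joint measurements, arXiv:2609.10514.

[9] T. Aziz, A. Smerzi, and D. Wang, Collective measurement size in multiparameter quantum sensing, arXiv:2612.43993.

[10] J. Batson, D. A. Spielman, and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).

[11] M. Guţă, B. Janssens, and J. Kahn, Commun. Math. Phys. **277**, 127 (2008).

[12] M. Tsang, Approaching the ultimate limit of quantum multiparameter estimation by many-body physics, arXiv:2603.17955.

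[13] Y. Yao, L. Ge, X. Xiao, X. Wang, and C. P. Sun, Multiple phase estimation for arbitrary pure states under white noise, arXiv:1409.2200.

[14] A. M. Vershik and S. V. Kerov, Funct. Anal. Appl. **19**, 21 (1985).

[15] R. O'Donnell and J. Wright, Efficient quantum tomography, arXiv:1508.01907, Theorem 5.2.

[16] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).
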